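# Limits of Higher-Order Semidefinite Relaxations for Traffic Signal Offset Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sinusoidal traffic model, a semidefinite relaxation bounds the total squared queue length from below and thereby certifies computed signal offsets. We ask how much this certificate improves at level $d$ of the Lasserre hierarchy. Over all networks with at most $n$ intersections, we prove that the worst-case ratio of the optimum to the level-$d$ bound is $\Theta(\log(2+n/d))$, uniformly in $n$ and $d$. The upper bound comes from a rounding algorithm. For networks that have a tree decomposition with bags of size $\omega$, we prove that the ratio can reach $\min\{\sqrt\omega,\omega/d\}$, up to a polylogarithmic factor. Thus a gap of nearly $\sqrt\omega$ survives $\sqrt\omega$ levels, and a constant-factor certificate requires level $\Omega(\omega)$. The lower bounds use no complexity assumption. The examples need not be planar, and their size is at least exponential in the gap.

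## I. Introduction

Offset optimization coordinates traffic signals that share a cycle length. When flows are modeled as sinusoids [2], each offset becomes a point on the unit circle, and the total squared queue length becomes a quadratic function of these points. The problem is nonconvex, so a practical method has two tasks:

- *Search*, in which offsets with short queues are found; and
- *Certification*, in which a lower bound shows that no offsets are much better.

Ouyang, Zhang, Lavaei, and Varaiya [1] perform both with one semidefinite program (SDP). Given a tree decomposition with bags of size $\omega$, they solve it to fixed accuracy in $O(\omega^{6.5}n^{1.5})$ time. In their experiments, the lower bound on the squared queue length is within 1% of the value attained. Their proven ratio of $\pi/4$, based on [3], concerns a constant minus the squared queue length, and gives no ratio for the queues themselves.

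The standard way to strengthen an SDP certificate is to add moments of higher degree. In this paper, we study what this can achieve for the queue objective in the worst case.

### A. Previous Approaches

Up to an additive constant, the queue objective is that of angular synchronization [4]. The SDP for that problem is exact with high probability under Gaussian noise that is not too large [5], [6]. For arbitrary data, spectral rounding has a guarantee that depends on the spectral gap of the graph [7]. These results concern the first level of relaxation.

The Lasserre hierarchy [8] has versions for sparse problems [9] and for complex variables [10]. For binary variables it is exact by level $\omega$ [11], and exactness over roots of unity is studied in [12]. Grigoriev [13] and Schoenebeck [14] proved that a linear number of levels is needed to refute parity equations. We know of no published bounds that determine the multiplicative gap of the queue objective as a function of the level.

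Our proofs use several existing ideas. The rounding algorithm combines global correlation rounding [16], polynomial reweighting [17], and Gaussian truncation in the spirit of [18]. The lower bounds transfer a pseudo-expectation through a local reduction, as in [15]. Encoding linear equations in a two-dimensional complex is a familiar device; see [21]. Lemma 11 is a discrete form of the vortex ball construction of Sandier [19] and Jerrard [20]. Lemma 15 is an analogue of a Gagliardo–Nirenberg inequality [22].

### B. Main Results

The *gap* of a relaxation is the minimum total squared queue length divided by the lower bound that the relaxation provides. Worst cases are taken over all networks allowed by the model of [1].

Our first result gives the order of the gap at every level. On networks with at most $n$ intersections, the worst-case gap at level $d$ is
$$\Theta\big(\log(2+n/d)\big).$$
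Section III proves the upper bound by rounding, and Section IV constructs matching networks. For fixed $\varepsilon>0$, level $n^{1-\varepsilon}$ therefore improves on the SDP of [1] by at most a constant factor in the worst case.

Our second result concerns the sparse networks for which [1] is designed. Let $\beta=\min\{\sqrt\omega,\omega/d\}$. Section V constructs networks with bags of size at most $\omega$ whose level-$d$ gap is
$$\Omega\big(\beta/\log^6(2+\beta)\big).$$
Moment matrices on the bags have size polynomial in $\omega$ only when $d$ is bounded. Every such relaxation loses a factor of nearly $\sqrt\omega$ on some network. A bounded gap requires $d=\Omega(\omega)$, and hence matrices of size exponential in $\omega$.

### C. Future Work

We do not prove a matching upper bound in terms of $\omega$ and $d$. In particular, it would be interesting to know whether $\omega/d$ is the right order, up to logarithms, for $\sqrt\omega\le d\le\omega$. Our examples also give no lower bound for planar networks. They are not intended as models of real cities, and they do not conflict with the experiments in [1]; see Remark 4.

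### Notation

We write $\mathrm i=\sqrt{-1}$, $\operatorname{ph}(s)=s/|s|$, and $t_+=\max\{t,0\}$. The superscript $H$ is the Hermitian transpose. The letters $c,C$ denote positive absolute constants that may change between occurrences.

For unit complex numbers $z'\ne-z$, the *increment* from $z$ to $z'$ is the angle $\delta\in(-\pi,\pi)$ with $z'=e^{\mathrm i\delta}z$. It satisfies $2|\delta|/\pi\le|z-z'|\le|\delta|$. The *winding number* of a cyclic sequence is the sum of its increments divided by $2\pi$.

## II. Problem Formulation

### A. Traffic Network Model

We use the model of [1], [2]. A network is a directed graph with $n$ nodes, one of which is a source of external traffic. Link $l$ runs from $\tau(l)$ to $\sigma(l)$ and has mean flow $f_l$, green split $\gamma_l$, and travel time $\lambda_l$. A fraction $\beta_{kl}$ of the traffic on link $k$ continues to link $l$. Every link that does not leave the source satisfies $f_l=\sum_k\beta_{kl}f_k$. Set
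$$D_l=f_le^{-2\pi\mathrm i\gamma_l},\qquad A_l=e^{-2\pi\mathrm i\lambda_l}\sum_k\beta_{kl}D_k.$$
On links leaving the source, $A_l$ is instead prescribed, with $|A_l|\le f_l$.

An offset $\theta_j$ is represented by $z_j=e^{2\pi\mathrm i\theta_j}$. The mean queue on link $l$ is $Q_l=|A_l\bar z_{\tau(l)}-D_l\bar z_{\sigma(l)}|/2\pi$. Expanding the squares gives
$$J(z):=4\pi^2\sum_lQ_l^2=J_{\rm c}+\sum_lw_l\,|z_{\tau(l)}-\zeta_lz_{\sigma(l)}|^2,\tag{1}$$
where $J_{\rm c}=\sum_l(|A_l|-|D_l|)^2$, $w_l=|A_l||D_l|$, and $\zeta_l=\operatorname{ph}(A_l\bar D_l)$. We take $\zeta_l=1$ if $w_l=0$. Let $J^\star$ be the minimum of $J$ over $|z_1|=\dots=|z_n|=1$.

A *tree decomposition* is a tree of node sets, called bags. The two ends of each link lie in a common bag, and the bags containing any given node form a nonempty subtree. As in [1], $\omega$ bounds the bag size.

### B. Higher-Order Relaxations

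We identify $\bar z_j$ with $z_j^{-1}$ and assign degree $\sum_j|k_j|$ to the monomial $\prod_jz_j^{k_j}$.

**Definition 1.** A *level-$d$ pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2d$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}|p|^2\ge0$ whenever $\deg p\le d$. Let $J_d$ be the minimum of $\tilde{\mathbb E}J$ over these functionals. The *level-$d$ gap* is $J^\star/J_d\ge1$, with $0/0=1$.

**Remark 2.** The value $J_1$ is the lower bound of [1], through the correspondence $X_{jk}=\tilde{\mathbb E}z_j\bar z_k$. Sparse hierarchies impose positivity only for polynomials supported on one bag, so their values are at most $J_d$. Our lower bounds on the gap therefore apply to them as well.

## III. Approximation Algorithm

Gaussian rounding is expensive only where a Gaussian projection falls close to zero. We first quantify this loss. We then use the higher moments to confine it to clusters of $O(1+n/d)$ nodes.

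### A. Gaussian Rounding

Nonzero vectors $x,y$ satisfy
$$\left\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\right\|^2=\frac{\|x-y\|^2-(\|x\|-\|y\|)^2}{\|x\|\|y\|}\le\frac{\|x-y\|^2}{\|x\|\|y\|}.\tag{2}$$

**Lemma 3.** *Let $v,v'$ be unit vectors, let $g$ be a standard complex Gaussian vector, and put $s=g^Hv$ and $s'=g^Hv'$. For $0<t\le1$, we have $\Pr[|s|^2<t]\le t$ and*
$$\mathbb E\Big[|\operatorname{ph}s-\operatorname{ph}s'|^2\,\mathbf 1\{|s|^2\ge t,\ |s'|^2\ge t\}\Big]\le\Big(1+\ln\frac1t\Big)\|v-v'\|^2.$$

*Proof.* The variable $|s|^2$ is exponential with mean one, which gives the first claim. By (2), the squared difference of the phases is at most $\frac12|s-s'|^2(|s|^{-2}+|s'|^{-2})$. Write $s-s'=as+bs''$, where $s''$ is a standard complex Gaussian independent of $s$ and $|a|^2+|b|^2=\|v-v'\|^2$. Then
$$\mathbb E\Big[\frac{|s-s'|^2}{|s|^2}\mathbf 1\{|s|^2\ge t\}\Big]\le|a|^2+|b|^2\int_t^\infty\frac{e^{-x}}{x}\,dx.$$
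The integral is at most $1+\ln(1/t)$. The term with $s'$ is symmetric. ∎

**Remark 4.** Suppose that $J_{\rm c}\ge\rho\sum_lw_l$ for some $0<\rho\le1$, as happens when enough traffic merges from different green phases. Lemma 3 with $t=\rho$ shows that the rounding of [1] has expected cost at most $(9+\ln\frac1\rho)J_1$. Large gaps thus require $|A_l|$ to be close to $|D_l|$ on most links, counted by weight.

### B. Reducing Correlations

For a pseudo-expectation, define $\mu_j=\tilde{\mathbb E}z_j$ and $V_{jk}=\tilde{\mathbb E}(z_j-\mu_j)\overline{(z_k-\mu_k)}$. Its *correlation* is $\max_k\sum_j|V_{jk}|^2$.

**Lemma 5.** *From a level-$d$ pseudo-expectation $\tilde{\mathbb E}$, one can obtain a level-one pseudo-expectation $\tilde{\mathbb E}'$ with $\tilde{\mathbb E}'J\le3\tilde{\mathbb E}J$ and correlation at most $K:=40n/d$.*

*Proof.* The case $d=1$ is immediate because $|V_{jk}|\le1$. Otherwise, choose $k$ attaining the correlation. For $\xi\in\{\pm1,\pm\mathrm i\}$, put
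$$p_\xi=\frac{\tilde{\mathbb E}|2+\bar\xi z_k|^2}{20},\qquad \tilde{\mathbb E}_\xi F=\frac{\tilde{\mathbb E}\big[|2+\bar\xi z_k|^2F\big]}{20p_\xi}.$$
Since $|2+\bar\xi z_k|^2=5+2\bar\xi z_k+2\xi\bar z_k$, the $p_\xi$ are positive and sum to one. Each $\tilde{\mathbb E}_\xi$ has level $d-1$, and their average with weights $p_\xi$ agrees with $\tilde{\mathbb E}$. Their means $\mu_j^\xi$ satisfy
$$\sum_\xi p_\xi\bar\xi\,(\mu_j^\xi-\mu_j)=\tfrac25V_{jk},\qquad\text{hence}\qquad\sum_\xi p_\xi|\mu_j^\xi-\mu_j|^2\ge\tfrac4{25}|V_{jk}|^2.$$
Passing to $\tilde{\mathbb E}_\xi$ with probability $p_\xi$ thus increases $\sum_j|\mu_j|^2\in[0,n]$, in expectation, by at least $4/25$ times the correlation.

Perform $d-1$ such steps, and select the functional present just before a uniformly random step. Its expected correlation is at most $25n/(4(d-1))\le25n/(2d)$, and its expected objective is $\tilde{\mathbb E}J$. By Markov's inequality, it meets both requirements with probability at least $1/3$. Repeat until it does. ∎

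### C. Overall Algorithm

Represent $1,z_1,\dots,z_n$ by unit vectors $e,v_1,\dots,v_n$ under the inner product $\tilde{\mathbb E}'\bar pq$. Then $v_j=\mu_je+x_j$, where $x_j\perp e$ and $x_k^Hx_j=V_{jk}$. With $\epsilon_l=\|v_{\tau(l)}-\zeta_lv_{\sigma(l)}\|$, we have $\tilde{\mathbb E}'J=J_{\rm c}+\sum_lw_l\epsilon_l^2$.

Set $B=\lceil1024K\rceil$, $\delta=1/(8B)$, and $t=\delta^2/B$. Call node $j$ *active* if $\|x_j\|>1/4$, and call link $l$ *short* if $\epsilon_l\le\delta$. A *cluster* is a connected component of the undirected graph formed by all nodes and the short links.

**Lemma 6.** *A cluster with an active node has at most $B$ nodes. Every cluster has a unit reference vector $r$ such that $|r^Hv_j|\ge7/8$ for all of its nodes $j$.*

*Proof.* If no node is active, take $r=e$. Otherwise, let $k$ be active. Any node $j$ within $B$ short links of $k$ satisfies $\|v_k-\zeta v_j\|\le1/8$ for some $|\zeta|=1$. Therefore
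$$|V_{jk}|\ge\|x_k\|\big(\|x_k\|-\tfrac18\big)>\tfrac1{32}.$$
There are fewer than $1024K\le B$ such nodes, so by connectivity they exhaust the cluster. Take $r=v_k$. ∎

The algorithm has four steps:

1. Apply Lemma 5, and form the vectors and clusters above.
2. Let $v_j'$ be the normalization of $v_j-\Pi v_j$, where $\Pi$ is the nearest-point projection onto $\{x\perp e:\|x\|\le1/4\}$.
3. Sample $s_j=g^Hv_j'$. Declare that a cluster *fails* if one of its nodes has $|s_j|^2<t$.
4. Set $\hat z_j=\operatorname{ph}(r^Hv_j)$ on failed clusters, and $\hat z_j=\operatorname{ph}(s_j)$ elsewhere.

**Theorem 7.** *For every network and every level-$d$ pseudo-expectation,*
$$\mathbb EJ(\hat z)\le C\ln(2+n/d)\,\tilde{\mathbb E}J.$$
*In particular, the level-$d$ gap is at most $C\ln(2+n/d)$.*

*Proof.* The map $v\mapsto v-\Pi v$ is nonexpansive and commutes with multiplication by unit scalars. It sends unit vectors to vectors of norm at least $3/4$. By (2), $\|v'_{\tau(l)}-\zeta_lv'_{\sigma(l)}\|\le\frac43\epsilon_l$.

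In a cluster with no active node, every $|s_j|$ equals $|g^He|$. All other clusters have at most $B$ nodes. Each cluster therefore fails with probability at most $Bt=\delta^2$.

Consider $\mathbb E|\hat z_{\tau(l)}-\zeta_l\hat z_{\sigma(l)}|^2$. By Lemma 3, the event that neither end lies in a failed cluster contributes at most $\frac{16}9(1+\ln\frac1t)\epsilon_l^2$. If $l$ is short, its ends share a cluster, and the complementary event contributes at most $(8/7)^2\epsilon_l^2$ by (2) and Lemma 6. If $l$ is not short, that event contributes at most $8\delta^2\le8\epsilon_l^2$.

Finally, $\ln(1/t)=\ln(64B^3)\le C\ln(2+n/d)$. Sum over the links and use $\tilde{\mathbb E}'J\le3\tilde{\mathbb E}J$. ∎

## IV. Lower Bound for General Networks

A path whose offsets turn through half a cycle can do so clockwise or counterclockwise, so it stores one bit. We join such paths into closed loops, and attach to each loop a graph that penalizes a nonzero winding number.

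### A. From Fillings to Traffic Networks

**Definition 8.** Let $M\ge2$. An *$(M,\alpha)$-filling* is a multigraph with edge weights in $(0,8]$ that contains a cycle of $8M$ *terminals*. Its energy $E(z)=\sum_{jk}w_{jk}|z_j-z_k|^2$, defined for unit complex values, must satisfy two conditions.

- (a) Terminal values with increments $\pm\pi/M$ and winding number zero have an extension with $E\le C_0$.
- (b) If no two consecutive terminal values are antipodal and their winding number is nonzero, then every extension has $E\ge\alpha$.

Here $C_0$ is a fixed, sufficiently large absolute constant. We use the following result.

**Theorem 9** ([13], [14]). *There are constants $\Delta,c_0>0$ such that, for every sufficiently large $N$, some system of $m=\Delta N$ equations $x_rx_sx_t=b$ over $\{\pm1\}^N$ has the following properties. Every assignment violates at least $m/4$ equations. There is also a linear functional $\mathcal L$ on functions of degree at most $2c_0N$ on $\{\pm1\}^N$ such that $\mathcal L1=1$, $\mathcal Lp^2\ge0$ for real $p$ of degree at most $c_0N$, and $\mathcal L(x_rx_sx_t)=b$ for every equation.*

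**Lemma 10.** *Suppose that an $(M,\alpha)$-filling has $\nu$ edges and a tree decomposition with bags of size at most $\omega_0$. For every $d\ge1$, there is a unit-flow network with at most $Cd\nu$ nodes, bags of size at most $\omega_0+CdM$, and level-$d$ gap at least $c\alpha$.*

*Proof.* Take the system of Theorem 9 with $N=O(d)$ and $c_0N\ge3d$.

*The graph.* Create a reference vertex $o$. Introduce a symbol for each Boolean variable, one global symbol $*$, and two symbols $e',e''$ for each equation $e$. Each symbol $v$ receives $M-1$ new vertices and the sequence
$$(z_o,\ z_{v,1},\ \dots,\ z_{v,M-1},\ -z_o).$$
When its increments are defined, their sum is $\pi y_v$ for an odd integer $y_v$. Reversing and negating the sequence preserves its endpoints and changes the sign of this sum.

For an equation $e$ of the form $x_rx_sx_t=b$, list the sequences of $r,s,t,*,e',e',e'',e''$. Reverse and negate the fourth if $b=-1$. Then negate every second sequence and concatenate. This gives a cyclic sequence of length $8M$ with winding number
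$$\tfrac12\big(y_r+y_s+y_t+by_*+2y_{e'}+2y_{e''}\big).\tag{3}$$
Substitute it for the terminal values of a new copy of the filling. The total energy of the $m$ copies is a sum of terms $w|z_j\pm z_k|^2$. A component not containing $o$ has no terminals, so its minimum energy is zero, and we discard it.

*The network.* Replace each edge of weight $w$ by a path of $T=\lceil16/w\rceil\le24/w$ unit-weight edges, with the sign of the term placed on one of them. Given the end values, the minimum energy of this path lies between $|z_j\pm z_k|^2/T$ and $\pi^2/4$ times that quantity.

Replace each unit edge by two opposite links of unit flow. Add one entry link into $o$ with $A_l=D_l$. Route its traffic along an Euler tour from $o$, and then out of the network. For any choice of green splits, $|A_l|=|D_l|=1$ on all links. The travel times can be chosen to make each $\zeta_l$ the required sign. By (1), $J$ is twice the energy of the paths plus $|z_{\rm source}-z_o|^2$.

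There are $O(m\nu)$ nodes. For a tree decomposition, join the decompositions of the copies into one tree, and put $o$ and the $O(dM)$ symbol vertices in every bag. The subdivisions and the source need only additional bags of size at most three.

*The optimum.* By continuity, it suffices to consider offsets for which all increments in the sequences are defined. Let $\chi_v\in\{\pm1\}$ be congruent to $y_v$ modulo 4, and put $x_v=\chi_v\chi_*$. If (3) vanishes, then
$$\chi_r+\chi_s+\chi_t+b\chi_*\equiv0\pmod4.$$
These four signs then have product one, so $x_rx_sx_t=b$. Hence (3) is nonzero for at least $m/4$ equations, and condition (b) gives $J^\star\ge c\alpha m$.

*The relaxation.* We define offsets $z(x)$ for each $x\in\{\pm1\}^N$. Set $z_{\rm source}=z_o=1$ and $z_{v,k}=e^{\pi\mathrm iy_vk/M}$, where $y_*=1$ and $y_v=x_v$ for Boolean variables.

If $x$ satisfies $e$, then $y_r+y_s+y_t+b\in\{0,\pm4\}$. Choose $y_{e'},y_{e''}\in\{\pm1\}$ so that (3) vanishes. Extend to the filling by (a), and optimally to the subdivided edges. If $x$ violates $e$, make these choices arbitrarily. In both cases, let them depend only on $x_r,x_s,x_t$.

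Every $z_j(x)$ depends on at most three variables, so substitution multiplies degrees by at most three. Thus $\tilde{\mathbb E}F=\mathcal L[F(z(x))]$ is a level-$d$ pseudo-expectation.

The indicator of an assignment to $x_r,x_s,x_t$ equals its own square. On these three variables, $\mathcal L$ is therefore a probability distribution, and it is supported on assignments satisfying $e$. On those assignments, the links belonging to $e$ cost at most $C$. Hence $J_d\le Cm$. ∎

### B. The Grid Filling

Let $\Omega=[-M,3M]^2$, and call $[0,2M]^2$ its *core*. The terminals are the lattice points on the boundary of the core. Take the unit-weight square grid on $\Omega$, and identify each lattice point outside the core with the nearest terminal. Keep parallel edges and delete loops.

The *charge* of a grid square is the winding number of its corner values, taken counterclockwise. The charges inside a rectangle sum to the winding number of its boundary. Squares outside the core have charge zero. When checking (b), here and in Section V, we perturb the nonterminal values so that all increments are defined. The bound then extends by continuity.

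**Lemma 11.** *This graph is an $(M,\ln M)$-filling with $O(M^2)$ edges.*

*Proof.* Terminal values as in (a) have the form $e^{\mathrm i\vartheta}$, where $\vartheta$ is real and $(2\pi/M)$-Lipschitz in Euclidean distance. Extend $\vartheta$ to the core with the same Lipschitz constant, and then to $\Omega$ by nearest-point projection. Each of the $O(M^2)$ edges costs $O(M^{-2})$.

For (b), let $k\ge1$ be the number of charged squares. By Cauchy–Schwarz, a cycle of length $\ell$ with nonzero winding number has energy at least $16/\ell$. Each edge borders at most two squares, so $E\ge2k$.

We maintain a family of disjoint closed rectangles covering the charged squares. Start with the squares themselves. Whenever two rectangles meet, replace them by their bounding rectangle, which does not increase the total perimeter. At each step $t=0,\dots,M$, select a rectangle $R_t$ of nonzero total charge. Enlarge it by one unit in every direction, and merge again.

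The rectangle $R_t$ lies in $\Omega$ and has perimeter at most $4k+8t$. Its boundary lies in the interior of a member of every later family, so the selected boundaries are disjoint. Therefore
$$E\ge\sum_{t=0}^M\frac{16}{4k+8t}\ge2\ln\frac Mk.$$
Averaging this with $E\ge2k$ gives $E\ge\ln M$. ∎

**Theorem 12.** *For all $n\ge2$ and $d\ge1$, the supremum of the level-$d$ gap over networks with at most $n$ nodes lies between $c\ln(2+n/d)$ and $C\ln(2+n/d)$.*

*Proof.* The upper bound is Theorem 7. For bounded $n/d$, the lower bound holds because every gap is at least one. Otherwise, apply Lemmas 10 and 11 with $M=\lfloor c\sqrt{n/d}\rfloor$. ∎

## V. Lower Bound for Sparse Networks

The grid filling charges a constant amount for each length scale, and it has only $\log M$ scales. We now build a filling with nearly $M$ scales, still with $8M$ terminals and with bags of size $O(M^2)$. The grid is split into overlapping patches, each patch is refined separately, and the process is repeated.

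### A. Construction and Tree Decomposition

Set
$$h=\lceil\log_2M\rceil,\qquad\eta=h/M,\qquad L=\lfloor c_1M/h^3\rfloor.$$
The absolute constant $c_1\in(0,1]$ is fixed in Lemma 15, and the constants before that point do not depend on it. We take $M$ sufficiently large, so that in particular $L\ge1$ and $\eta h\le1$.

Let $\varphi$ be the even function supported on $[-1,1]$ with
$$\varphi(t)=\frac{(L+1)^{2-2t}-1}{2L}\ \text{ on }[\tfrac12,1],\qquad\varphi(t)=1-\varphi(1-t)\ \text{ on }[0,\tfrac12].$$
Its integer translates sum to one. With $\psi=\varphi+1/L$, we have $|\varphi'|\le2h\psi$ almost everywhere. For $a\in\mathbb Z^2$, put
$$\varphi_{j,a}(x)=\prod_{k=1,2}\varphi(2^jx_k/M-a_k),\qquad W_{j,a}=2^{-j}M\big(a+[-2,2]^2\big),$$
and define $\psi_{j,a}$ in the same way from $\psi$.

*Patches.* Each patch $P$ has a domain $\Omega_P$, an energy weight $w_P$, and a test weight $u_P$ that is used only in the analysis. The root has depth zero, domain $\Omega$, and weights
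$$w_P=1,\qquad u_P(x)=\big(1-2\operatorname{dist}(x,\text{core})/M\big)_+.$$
A patch $P$ of depth $j<L$ has a child $Pa$ whenever $\Omega_P\cap W_{j,a}$ has positive area, with
$$\Omega_{Pa}=\Omega_P\cap W_{j,a},\qquad w_{Pa}=w_P\psi_{j,a},\qquad u_{Pa}=u_P\varphi_{j,a}.$$

*Vertices.* A patch of depth $j$ has a vertex at every point of $2^{-j}\mathbb Z^2\cap\Omega_P$. At points of its parent's grid it uses the parent's vertex, and elsewhere it creates a new one. The root has the terminals and identifications of Section IV-B.

*Cells.* A *cell* $q$ is a grid square of a particular patch $P$. Its center is $x_q$, and we write $w(q)=w_P(x_q)$ and $u(q)=u_P(x_q)$. Its *pin* is its lower-left vertex. Two cells of one patch are *neighbors*, written $q\sim q'$, if they share a side. Sums over neighbors run over ordered pairs.

If $q$ lies in $\Omega_{Pa}$, the four cells of $Pa$ inside it form the *block* $q_a$. They are children of $q$, and the lower-left one has the same pin as $q$.

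The following properties hold at depth $j$.

- (P1) We have $0\le u_P\le w_P\le8$. If $|x-x'|\le8\cdot2^{-j}$, then $u_P$ and $w_P$ change by at most $C\eta\,w_P(x)$ between $x$ and $x'$. Likewise, $\varphi_{j,a}$ changes by at most $C\eta\,\psi_{j,a}(x)$.
- (P2) The weights $w(q)$ of all cells of depth $j$ sum to at most $CM^24^j$.
- (P3) The function $u_P$ vanishes within distance $2^{-j}M/2$ of $\partial\Omega_P$. The function $\varphi_{j,a}$ vanishes within distance $2^{-j}M$ of $\partial W_{j,a}$.

For (P1), we have $w_P\le(1+1/L)^{2L}<8$, and the product rule gives $|\nabla u_P|,|\nabla w_P|\le C\eta2^jw_P$. For (P2), the cells over a fixed square have total weight at most $(1+4/L)^{2L}\le e^8$. Property (P3) follows from the supports.

*Descents.* A *descent* from a cell $q$ of depth $j$ chooses $a$ with probability $\varphi_{j,a}(x_q)$, moves to a cell of $q_a$, and continues until depth $L$. A *$k$-descent* takes the lower-left cell in its first $k$ steps, and a uniformly random cell of the block afterward.

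*Edges.* The graph has three kinds of edges, with loops and edges of zero weight omitted:

1. The terminal cycle, with unit weights.
2. For each pair $q\sim q'$ of depth $L$, an edge of weight $w(q)$ between their pins.
3. For each cell $q$ and each cell $r$ of depth $L$, an edge between their pins of weight $w(q)\Pr[\text{the $h$-descent from $q$ ends at $r$}]$.

**Lemma 13.** *This graph satisfies condition (a), and it has a tree decomposition with bags of size $O(M^2)$.*

*Proof.* Take $\vartheta$ from the proof of Lemma 11, and give each vertex located at $x$ the value $e^{\mathrm i\vartheta(x)}$. Edges of the first two kinds cost $O(1)$ in total, by (P2). An edge of the third kind from depth $j$ has length at most $2\cdot2^{-j-h}$. By (P2), all such edges cost at most $C(L+1)4^{-h}\le C$.

Index the bags by the tree of patches. The bag of $P$ consists of the corners of its cells and of their ancestors. A patch is at most $8M$ cells wide, so its bag has size at most
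$$\sum_{k=0}^L(8M2^{-k}+3)^2\le CM^2.$$
Every edge lies in the root bag or in a bag of depth $L$. A vertex in the bag of $P$ was either created by $P$ or belongs to the parent's bag. Hence the bags containing it form a subtree. ∎

### B. Energy Across Scales

Fix values with energy $E$, and let $z(q)$ be the value at the pin of $q$. Let $F(q)$ be the expected value of $z$ at the end of a $0$-descent from $q$. Then $|F|\le1$, and $F=z$ at depth $L$. For $p\in\{2,3\}$, define the following sums over depth $j$:
$$S_p(j)=\sum_{q\sim q'}w(q)|F(q')-F(q)|^p,\qquad R_p(j)=\sum_qw(q)|z(q)-F(q)|^p.$$
Set $S_p(j)=0$ for $j>L$. Let $E_j$ be the energy of the edges of the third kind from depth $j$, so that $S_2(L)+\sum_jE_j\le E$. Write $\operatorname{osc}(q_a)$ for the diameter of the four values of $F$ on a block.

**Lemma 14.** *For $p\in\{2,3\}$,*
$$R_p(j)\le CE_j+Ch^{p-1}\sum_{k=1}^hS_p(j+k).$$

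*Proof.* Let $F_k(q)$ be the expected final value of a $k$-descent, so that $F_0=F$. Jensen's inequality gives $\sum_qw(q)|z(q)-F_h(q)|^p\le2E_j$.

If $j+k>L$, then $F_k=F_{k-1}$ at depth $j$. Otherwise, the two descents differ only in how they choose a cell of their $k$th block $\mathsf b$. Thus $|F_k(q)-F_{k-1}(q)|\le\mathbb E\operatorname{osc}(\mathsf b)$. For $k\le h$ and each cell $r$ of $\mathsf b$, the inequality $\varphi\le\psi$ and (P1) give
$$w(q)\Pr[\mathsf b]\le(1+C\eta)^kw(r)\le Cw(r).$$
Each block descends from only one cell of depth $j$. Therefore
$$\sum_qw(q)|F_k(q)-F_{k-1}(q)|^p\le CS_p(j+k).$$
Apply Hölder's inequality to $F_h-F_0=\sum_{k=1}^h(F_k-F_{k-1})$. ∎

The next estimate is the main one. Its constant does not grow with the number of scales.

**Lemma 15.** *If $c_1$ is sufficiently small, then $\sum_{j=0}^LS_3(j)\le CE$.*

*Proof.* The function $\Phi(x)=|x|^2-|x|^3/12$ is convex and nonnegative on the disk $|x|\le4$. For $|x|\le2$, it satisfies
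$$\Phi(x)\ge\tfrac56|x|^2,\qquad|\nabla\Phi(x)|\le2|x|,\qquad\tfrac14\Phi(2x)=\Phi(x)-\tfrac1{12}|x|^3.\tag{4}$$
Put $H_j=\sum_{q\sim q'}w(q)\,\Phi(F(q')-F(q))$, summed over depth $j$.

Let $q\sim q'$ have depth $j<L$. Consider the labels $a$ for which $\varphi_{j,a}$ is nonzero at either center. There are at most eight, and both blocks $q_a,q_a'$ exist by (P3). Write $F(q_a)$ for the mean of $F$ over a block. Since $\sum_a\varphi_{j,a}=1$, we have $F(q')-F(q)=X+Y$, where
$$X=\sum_a\varphi_{j,a}(x_q)\big(F(q_a')-F(q_a)\big),$$
$$Y=\sum_a\big(\varphi_{j,a}(x_{q'})-\varphi_{j,a}(x_q)\big)\big(F(q_a')-z(q')\big).$$

We first bound $X$. Each cell of $q_a$ reaches the corresponding cell of $q_a'$ in two steps between neighbors. Hence $F(q_a')-F(q_a)$ is the mean of $2(F(r')-F(r))$ over these eight steps $(r,r')$. As $(q,q',a)$ varies, an ordered pair $r\sim r'$ occurs at most twice, once as a first step and once as a second. Convexity, (P1), and (4) yield
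$$\sum_{q\sim q'}w(q)\Phi(X)\le(1+C\eta)\big(H_{j+1}-\tfrac1{12}S_3(j+1)\big).\tag{5}$$
In particular, $\sum w(q)|X|^2\le CS_2(j+1)$.

To bound $Y$, let $r_a$ be the lower-left cell of $q_a'$. Since $z(r_a)=z(q')$, property (P1) gives
$$|Y|\le C\eta\sum_a\psi_{j,a}(x_q)\big(\operatorname{osc}(q_a')+|F(r_a)-z(r_a)|\big).$$
By Cauchy–Schwarz and (P1),
$$\sum_{q\sim q'}w(q)|Y|^2\le C\eta^2\big(S_2(j+1)+R_2(j+1)\big).\tag{6}$$

Both $X$ and $X+Y$ have modulus at most two, so $\Phi(X+Y)\le\Phi(X)+2(|X|+|Y|)|Y|$. Combining this with (5), (6), and Cauchy–Schwarz gives
$$H_j+\tfrac1{12}S_3(j+1)\le H_{j+1}+C\eta\big(S_2(j+1)+R_2(j+1)\big).$$
Let $S^*=\max_jS_2(j)$. Sum the last inequality from depth $j$ onward, and apply Lemma 14 with $p=2$. Since $H_L\le E$, we obtain
$$\tfrac56S_2(j)+\tfrac1{12}\sum_{k>j}S_3(k)\le CE+C\eta Lh^2S^*.\tag{7}$$
We have $\eta Lh^2\le c_1$. Fix $c_1$ so that the last term is at most $S^*/2$. Maximizing (7) over $j$ then gives $S^*\le CE$. The lemma follows from (7) with $j=0$ and from $S_3(0)\le2S_2(0)$. ∎

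Call a pair $q\sim q'$ *bad* if $|z(q)-z(q')|\ge1$. Let $N_j$ be the sum of $w(q)$ over the bad pairs of depth $j$. The triangle inequality and (P1) give $N_j\le C(S_3(j)+R_3(j))$. By Lemmas 14 and 15,
$$\sum_{j=0}^LN_j\le Ch^3E.\tag{8}$$

### C. Persistence of the Winding Number

**Lemma 16.** *If the terminal values have nonzero winding number, then $\sum_jN_j\ge cL$.*

*Proof.* Let $\kappa(q)\in\{0,\pm1\}$ be the charge of a cell, and let $\Gamma_j=\sum_qu(q)\kappa(q)$, summed over depth $j$. At the root, all charges lie in the core, where $u=1$. Thus $|\Gamma_0|\ge1$.

By (P3), all terms with nonzero coefficients below come from cells away from the boundary of their patch. Every side of such a cell joins the pins of two neighbors. A charged cell has a side with increment at least $\pi/2$ in magnitude, and that side gives a bad pair. Hence
$$|\Gamma_j|\le CN_j.\tag{9}$$

We next compare successive depths. Let $q$ be a cell of a patch $P$ of depth $j<L$. For an oriented side $e$ of $q$, let $2\pi t_a(e)$ be the sum of the increments on its two halves in $Pa$, minus the increment on $e$. Then $t_a(e)\in\{0,\pm1\}$, and its sign changes when $e$ is reversed. It vanishes unless one of the two halves gives a bad pair. Moreover,
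$$\sum_{r\in q_a}\kappa(r)=\kappa(q)+\sum_{e\in\partial q}t_a(e).\tag{10}$$

In $\Gamma_{j+1}$, replace $u(r)$ by $u_{Pa}(x_q)$ for every $r\in q_a$. By (P1), this changes the sum by at most $C\eta N_{j+1}$. Now apply (10). The terms containing $\kappa(q)$ add up to $\Gamma_j$, because $\sum_au_{Pa}=u_P$.

Each term $t_a(e)$ with $e$ interior to $\Omega_{Pa}$ occurs with opposite signs in the two cells $q,q'$ adjoining $e$. Its coefficient therefore has magnitude
$$|u_{Pa}(x_q)-u_{Pa}(x_{q'})|\le C\eta\,w_{Pa}(x_q).$$
Sides on the boundary have coefficient zero by (P3). Consequently,
$$|\Gamma_{j+1}-\Gamma_j|\le C\eta N_{j+1}.\tag{11}$$

If $|\Gamma_j|\ge1/2$ for every $j$, then (9) proves the claim. Otherwise, (11) gives $\sum_jN_j\ge c/\eta\ge cL$. ∎

### D. Overall Bound

**Theorem 17.** *Let $\omega\ge2$, $d\ge1$, and $\beta=\min\{\sqrt\omega,\omega/d\}$. There is a unit-flow network with a tree decomposition into bags of size at most $\omega$ whose level-$d$ gap is at least*
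$$\frac{c\,\beta}{\ln^6(2+\beta)}.$$

*Proof.* The claim is trivial for bounded $\beta$. By (8) and Lemma 16, a nonzero terminal winding number forces
$$E\ge cL/h^3\ge cM/\ln^6M.$$
With Lemma 13, this shows that the graph is an $(M,cM/\ln^6M)$-filling with bags of size $O(M^2)$. Lemma 10 gives a network with gap at least $cM/\ln^6M$ and bags of size at most $C(M^2+dM)$. Take $M=\lfloor c\beta\rfloor$ with $c$ sufficiently small. ∎

**Corollary 18.** *Let $\alpha\ge1$ and $\omega\ge C\alpha^2\ln^{12}(2+\alpha)$. If the level-$d$ gap is at most $\alpha$ on every network with bags of size at most $\omega$, then*
$$d\ge\frac{c\,\omega}{\alpha\ln^6(2+\alpha)}.$$

*Proof.* Theorem 17 implies that $\beta=O(\alpha\ln^6(2+\alpha))$. The hypothesis makes this smaller than $\sqrt\omega$, so $\beta=\omega/d$. ∎

**Remark 19.** These networks have some intersections of large degree. If flows may vary, the lower bounds also hold with at most three two-way streets at each intersection. By [23], the vertices of a simple graph can be expanded into trees so that the maximum degree is three, the size grows linearly, and the treewidth grows by at most one.

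Give the new tree edges flow $\Lambda$ in both directions. Use equal green splits and turn ratios proportional to the outgoing flows, so that $|A_l|=|D_l|$ still holds. Choose travel times that retain the old signs and give $\zeta_l=1$ on the trees. Copying each offset across its tree preserves the pseudo-expected cost. By compactness, the optimum tends to the original $J^\star$ as $\Lambda\to\infty$.

## VI. Conclusion

For the squared queue objective of the sinusoidal model, level $d$ of the Lasserre hierarchy has worst-case gap $\Theta(\log(2+n/d))$ over general networks. With bags of size $\omega$, the worst-case gap remains at least $\min\{\sqrt\omega,\omega/d\}$, up to logarithms. Adding moments to the SDP of [1] therefore cannot guarantee a constant-factor certificate while keeping its matrices polynomial in $\omega$. Such a guarantee must use further properties of the traffic, such as the amplitude loss in Remark 4.
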